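# A Short Proof of an Approximation Scheme for Assortment Optimization under the Mixture of Mallows Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In assortment optimization, a seller decides which products to offer so as to maximize expected revenue. For customers whose rankings follow a mixture of $K$ Mallows distributions, Désir, Goyal, Jagabathula, and Segev (2021) gave an approximation scheme that needs no structural assumptions. It runs in quasi-polynomial time when $K$ is fixed and the ratio between the extreme prices is polynomially bounded.

We give a short, self-contained proof of their theorem in a stronger form. A $(1-\epsilon)$-approximate assortment can be found in $n^{O(K/\epsilon)}$ time, whatever the prices and concentration parameters. We write each choice probability as the integral of the reciprocal of a product of linear factors. One change of variables then shows that, beyond its first $O(1/\epsilon)$ products, an assortment matters to a segment essentially through two sums. A standard knapsack procedure matches these sums.

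*Key words:* Mallows model, choice probabilities, assortment optimization, PTAS

## 1. Introduction

A product added to a store's selection attracts new purchases, but it also draws customers away from products that may be more profitable. Weighing these effects requires a model of substitution. In the mixture of Mallows model, each customer segment has a modal ranking of the alternatives. A customer ranks the alternatives by a random perturbation of her segment's ranking and picks her favorite among those on offer.

The most general algorithmic result of Désir et al. (2021) for this model is their Theorem 8. For $n$ products, $K$ segments, and ratio $\Delta$ between the highest and lowest prices, it finds a $(1-\epsilon)$-approximate assortment among
$$O_\epsilon\Big(n^{O_\epsilon\left((1/\epsilon)^{O(K)}\cdot K^2\cdot\log^{O(K)}(n\Delta)\right)}\Big)$$
candidates, where $O_\epsilon$ hides factors polynomial in $1/\epsilon$.

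Their proof sorts the products of an optimal assortment into classes by price and by their $K$ choice probabilities. Small classes are guessed. Each big class is cut into blocks in $K$ different ways, and some blocks are deleted. A dynamic program finds replacements for the others, and these are compared with the optimum through rank-monotone injections. The purpose of this paper is to replace that construction by one identity and one inequality.

### 1.1. Our contributions

**A formula for the choice probabilities.** In Section 3, we express each Mallows choice probability as a one-dimensional integral (Theorem 1). Along the way, we obtain all choice probabilities of an offer set in $O(Kn^2)$ operations, compared with $O(Kn^3)$ for the dynamic program of Désir et al. (2021).

**A short proof of an approximation scheme.** In Section 4, we use this formula to obtain a $(1-\epsilon)$-approximation in $n^{O(K/\epsilon)}$ time (Theorem 2). This implies Theorem 8 of Désir et al. (2021) in full, and it is a polynomial-time approximation scheme (PTAS) for every fixed $K$. The proof has no price classes, probability classes, or blocks, and it treats one segment and several segments in the same way. To our knowledge, no PTAS was previously known without additional assumptions, even for $K=1$.

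### 1.2. Directly-related literature

The ranking distribution is due to Mallows (1957). Besides the theorem above, Désir et al. (2021) give a scheme polynomial in $K$ when the no-purchase option is last in every modal ranking. They also give a scheme polynomial in $1/\epsilon$ when $K$ is fixed, $\Delta$ is polynomial, and the concentration parameters are bounded away from zero. Our result does not subsume these two specialized running times.

The closest later work is the 61-page article of Rieger and Segev (2024). As stated in its abstract, it gives a quasi-polynomial scheme for the Mallows model in full generality, addressing the exponential dependence of the earlier schemes on the price ratio or the concentration parameter. We use no result from either article. For a different class of models, those with independent utilities, Bowers et al. (2025) give a PTAS that also approximates the objective by additive quantities.

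Our algorithmic tools are classical. Guessing $O(1/\epsilon)$ large items goes back to Sahni (1975), and dynamic programming over rounded sums to Ibarra and Kim (1975). Tracking one weight sum and one revenue sum per segment is the approach of Désir, Goyal, and Zhang (2022) to mixtures of multinomial logit models. What we add is a proof that these sums also suffice for the Mallows model.

On the probabilistic side, Bufetov and Chen (2024, Theorem 1.3) prove a product formula for a mixture of Mallows measures on permutations of $\mathbb Z$. Up to a factor proportional to the integration variable, our integrand is a difference of two products of that shape, so Theorem 1 is a finite relative of their formula. The moments in our proof are a special case of Ramanujan's $q$-beta integral (see Askey 1980), and we derive the recurrence we need by the usual rescaling argument.

## 2. Model and Problem Statement

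### 2.1. Definitions

**Notation.** The universe $\mathcal U$ consists of $n\ge2$ alternatives, one of which is the no-purchase option $o$. A ranking is a bijection from $\mathcal U$ to $[n]=\{1,\dots,n\}$, and smaller ranks are preferred. For a function $w$ on $\mathcal U$, we write $w(X)=\sum_{a\in X}w(a)$.

**Mallows model.** Fix a modal ranking $\omega$ and a concentration parameter $\theta\ge0$, and put $q=e^{-\theta}\in(0,1]$. An *inversion* of a ranking is a pair that it orders differently from $\omega$. A ranking with $d$ inversions has probability $q^d/\psi_n$, where
$$\psi_t=\langle1\rangle\langle2\rangle\cdots\langle t\rangle,\qquad \langle i\rangle=1+q+\dots+q^{i-1},\qquad\psi_0=1 .$$
The number $\psi_t$ is the sum of $q^{\#\text{inversions}}$ over all orderings of any $t$ alternatives. Indeed, when they are inserted in modal order, the $i$-th one creates $0,1,\dots,$ or $i-1$ inversions, according to its position.

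**Mixture of Mallows model.** A customer belongs to segment $k\in[K]$ with probability $p_k$. She then draws her ranking from the Mallows model with parameters $\omega_k$ and $q_k=e^{-\theta_k}$.

### 2.2. Problem statement

For $a\in S\subseteq\mathcal U$, let $\mathbb P(a|S)$ be the probability that $a$ is ranked first among $S$. Each alternative has a price $r_a\ge0$, with $r_o=0$. An *assortment* is a set $S\subseteq\mathcal U$ that contains $o$. We seek an assortment maximizing
$$\mathcal R(S)=\sum_{a\in S}r_a\,\mathbb P(a|S)=\sum_{k\in[K]}p_k\,\mathcal R_k(S),$$
where $\mathcal R_k$ is the expected revenue from a customer of segment $k$.

Running times count arithmetic operations and comparisons on the inputs $p_k,q_k,r_a$. When these are rational, all numbers that we compute have polynomial bit length.

## 3. Choice Probabilities

In this section we consider one segment, and we name each alternative by its modal rank, so that $\mathcal U=[n]$. We first derive a finite sum, which the algorithm uses to evaluate revenues. We then turn it into an integral, which is used only in the analysis.

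### 3.1. A finite sum

Fix $a\in S\subseteq[n]$. Put $v_j=q^{j-1}$ for $j<a$ and $v_j=q^j$ for $j>a$, and define
$$F_{a,S}(z)=\prod_{j\notin S}(1+v_jz)=\sum_{t=0}^{n-1}f_tz^t,\qquad\qquad \beta_t=q^{-1-t(t+1)/2}\cdot\frac{\psi_t\,\psi_{n-1-t}}{\psi_n}.$$

**Lemma 1.** $\ \mathbb P(a|S)=q^a\sum_{t=0}^{n-1}\beta_tf_t$.

*Proof.* Alternative $a$ is chosen exactly when the set $A$ of alternatives ranked ahead of it is disjoint from $S$. Fix such a set $A$, of size $t$. There are $\sum_{j\in A}j-t(t+1)/2$ inversions between $A$ and its complement. There are $a-1-|\{j\in A:j<a\}|$ inversions between $a$ and the alternatives behind it. The orders ahead of $a$ and behind $a$ are arbitrary, and summing over them contributes $\psi_t\psi_{n-1-t}$. Hence $A$ occurs with probability $q^a\beta_t\prod_{j\in A}v_j$. Summing over $A\subseteq[n]\setminus S$ proves the lemma. $\square$

Expanding $F_{a,S}$ takes $O(n^2)$ operations. As $a$ increases through $S$, each linear factor changes at most once, and replacing a factor costs $O(n)$. Thus all choice probabilities of $S$ cost $O(n^2)$ per segment, and $\mathcal R(S)$ can be evaluated in $O(Kn^2)$ time.

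### 3.2. A closed-form expression

Define a polynomial with two linear factors for $a$ and one for every other member of $S$:
$$G_{a,S}(z)=\prod_{j\in S,\ j\le a}(1+q^{j-1}z)\prod_{j\in S,\ j\ge a}(1+q^{j}z).$$

**Theorem 1.** *There is a constant $c>0$, independent of $a$ and $S$, such that*
$$\mathbb P(a|S)=c\,q^a\int_0^\infty\frac{dz}{G_{a,S}(z)} .$$

*Proof.* Let $D(z)=\prod_{i=0}^n(1+q^iz)$ and $I_t=\int_0^\infty z^t\,dz/D(z)$, which is finite for $0\le t\le n-1$. The polynomial $D_0(z)=\prod_{i=0}^{n-1}(1+q^iz)$ satisfies
$$D(z)=(1+q^nz)D_0(z)=(1+z)D_0(qz).$$
For $0\le t\le n-2$, rescaling the variable by $q$ therefore gives
$$I_t+q^nI_{t+1}=\int_0^\infty\frac{z^t\,dz}{D_0(z)}=q^{t+1}\int_0^\infty\frac{z^t\,dz}{D_0(qz)}=q^{t+1}(I_t+I_{t+1}).$$
For $q<1$, and by continuity for $q=1$, it follows that
$$\frac{I_{t+1}}{I_t}=q^{-(t+1)}\frac{\langle t+1\rangle}{\langle n-1-t\rangle}=\frac{\beta_{t+1}}{\beta_t}.$$
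Hence $\beta_t=cI_t$ for all $t$, with $c=\beta_0/I_0$, and Lemma 1 becomes
$$\mathbb P(a|S)=c\,q^a\int_0^\infty \frac{F_{a,S}(z)}{D(z)}\,dz.$$
Finally, $F_{a,S}\,G_{a,S}=D$. In this product, the alternatives $j<a$ supply the factors of $D$ with $0\le i\le a-2$, alternative $a$ supplies those with $i\in\{a-1,a\}$, and the alternatives $j>a$ supply the rest. $\square$

## 4. A PTAS for Assortment Optimization

We now turn to the main result.

**Theorem 2.** *For every $\epsilon\in(0,1)$ and every mixture of $K$ Mallows models, an assortment with at least $1-\epsilon$ times the optimal expected revenue can be computed in $n^{O(K/\epsilon)}$ time. The algorithm examines at most $2n^{K(\lceil5/\epsilon\rceil+6)}$ candidate assortments.*

Throughout this section, $m=\lceil5/\epsilon\rceil$.

### 4.1. Structural properties

We continue with one segment and $\mathcal U=[n]$. Give alternative $a$ the *weight* $w(a)=q^a$ and the *value* $u(a)=r_aq^a$. The *head* of a set with at least $m$ members consists of its first $m$ members in modal order.

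In the next two claims, $S$ and $T$ are sets with the same head $H$. We put $h=\max H$ and $\mu=q^h$, and we assume that
$$w(T\setminus H)\le w(S\setminus H)+\mu. \tag{1}$$

**Claim 1.** *If $a=b\in H$, or if $a\in S\setminus H$ and $b\in T\setminus H$, then*
$$\frac{\mathbb P(b|T)}{w(b)}\ge\Big(1-\frac4m\Big)\frac{\mathbb P(a|S)}{w(a)} .$$

*Proof.* Write $G=G_{a,S}$, $\tilde G=G_{b,T}$, and $W=w(S\setminus H)$. Call $x$ the *slope* of a factor $1+xz$. In both cases of the claim, the factors coming from $H$ are the same in $G$ and $\tilde G$. Let $C(z)$ be their product. There are at least $m$ of them, and their slopes are at least $\mu$.

All other slopes are at most $\mu$. In $G$, they sum to at least $W$. In $\tilde G$, they sum to $w(T\setminus H)$ if $b\in H$, and otherwise exceed this amount by
$$q^{b-1}+\sum_{j\in T,\ h<j<b}(q^{j-1}-q^j)\ \le\ q^{b-1}+\sum_{h<j<b}(q^{j-1}-q^j)=\mu .$$
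By (1), their sum in $\tilde G$ is thus at most $W+2\mu$.

Substitute $y=z/(1+\mu z)$, so that $y\le z$, $\ 0\le\mu y<1$, and $dy=(1-\mu y)^2dz$. For $0\le x\le\mu$, we have $\ln(1+xz)\ge xz/(1+xz)\ge xy$, and hence
$$1+xy\le e^{xy}\le1+xz .$$
Consequently,
$$\tilde G(y)\le C(y)\,e^{(W+2\mu)y}\le e^{2\mu y}\,C(z)\,e^{Wy}\le e^{2\mu y}\,G(z).$$
Since $e^{-2\mu y}(1-\mu y)^2\ge(1-\mu y)^4\ge1-4\mu y$, we obtain
$$\int_0^\infty\frac{dy}{\tilde G(y)}\ \ge\ \int_0^{1/\mu}\frac{dy}{\tilde G(y)}\ \ge\ \int_0^\infty\frac{1-4\mu y}{G(z)}\,dz. \tag{2}$$

It remains to bound the error term. The quantity $zG'(z)/G(z)$ is the sum of $xz/(1+xz)$ over the slopes of $G$. Each slope $x\ge\mu$ contributes at least $\mu y$, so this sum is at least $m\mu y$. Integrating by parts,
$$\int_0^\infty\frac{\mu y}{G(z)}\,dz\ \le\ \frac1m\int_0^\infty\frac{zG'(z)}{G(z)^2}\,dz=\frac1m\int_0^\infty\frac{dz}{G(z)}, \tag{3}$$
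where the boundary terms vanish because $\deg G\ge2$. The claim follows from (2), (3), and Theorem 1. $\square$

**Claim 2.** *Suppose that, in addition to (1),*
$$u(T\setminus H)\ge\Big(1-\frac1m\Big)u(S\setminus H). \tag{4}$$
*Then $\mathcal R(T)\ge(1-\epsilon)\,\mathcal R(S)$.*

*Proof.* By Claim 1, each member of $H$ earns under $T$ at least $1-4/m$ times what it earns under $S$. If $S=H$, we are done. Otherwise, let $\gamma$ be the maximum of $\mathbb P(a|S)/w(a)$ over $a\in S\setminus H$. Under $S$, the members of $S\setminus H$ earn at most $\gamma\,u(S\setminus H)$. Under $T$, the members of $T\setminus H$ earn at least $(1-4/m)\,\gamma\,u(T\setminus H)$, again by Claim 1. Now apply (4) and $(1-4/m)(1-1/m)\ge1-5/m\ge1-\epsilon$. $\square$

### 4.2. The algorithm

We return to $K$ segments, with weights $w_k(a)=q_k^{\omega_k(a)}$ and values $u_k(a)=r_aw_k(a)$. The algorithm returns the best of the candidates generated below. To *guess* means to try all possibilities.

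1. **Small assortments.** Every assortment with at most $m$ members is a candidate.

2. **Guessing.** For each segment $k$, guess a set $H_k$ of $m$ alternatives and an alternative $d_k\notin H_k$. Put $\mu_k=\min_{a\in H_k}w_k(a)$ and $\rho_k=u_k(d_k)$. Let $E$ be the set of alternatives $a$ such that, for every $k$, one of the following holds:
   - $a\in H_k$;
   - $a$ follows all of $H_k$ in $\omega_k$, and $u_k(a)\le\rho_k$.

   Let $B=\{o\}\cup H_1\cup\dots\cup H_K$, and discard the guess unless $B\subseteq E$.

3. **One candidate per signature.** The *signature* of a set $T$ with $B\subseteq T\subseteq E$ consists of the $2K$ integers
$$\sum_{a\in T\setminus H_k}\Big\lfloor\frac{n\,w_k(a)}{\mu_k}\Big\rfloor,\qquad\sum_{a\in T\setminus H_k}\Big\lfloor\frac{nm\,u_k(a)}{\rho_k}\Big\rfloor\qquad(k\in[K]),$$
   where $0/0$ is read as $0$. Start with a list containing only $B$. For each $a\in E\setminus B$ in turn, append $T\cup\{a\}$ for every listed set $T$, and then keep only one set of each signature. The sets on the final list are candidates.

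Adding a new alternative $a$ to a set shifts its signature by a vector that depends only on $a$. By induction on the alternatives processed, the final list therefore represents the signature of every set between $B$ and $E$.

### 4.3. Analysis

We now prove Theorem 2.

**Running time.** Step 1 produces at most $n^m$ candidates. Step 2 has at most $n^{K(m+1)}$ guesses, and has none unless $m<n$. Each sum in a signature has fewer than $n$ terms. By the definition of $E$, these terms are at most $n$ in the first sum and at most $nm<n^2$ in the second. Each guess thus has at most $n^{5K}$ signatures, and there are at most $2n^{K(m+6)}$ candidates in all. Building the lists and evaluating the candidates by Lemma 1 takes $n^{O(K/\epsilon)}$ time.

**Performance guarantee.** Let $S^*$ be an optimal assortment. If $|S^*|\le m$, it is found in step 1. Otherwise, consider the guess in which $H_k$ is the head of $S^*$ with respect to $\omega_k$, and $d_k$ maximizes $u_k$ over $S^*\setminus H_k$. Then $B\subseteq S^*\subseteq E$, so step 3 produces a candidate $T$ with the same signature as $S^*$.

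Fix a segment $k$. Since $B\subseteq T\subseteq E$, the head of $T$ with respect to $\omega_k$ is also $H_k$. Rounding down lowers each sum in a signature by less than $n$. Equality of the signatures therefore gives
$$w_k(T\setminus H_k)\le w_k(S^*\setminus H_k)+\mu_k$$
and
$$u_k(T\setminus H_k)\ge u_k(S^*\setminus H_k)-\frac{\rho_k}{m}\ge\Big(1-\frac1m\Big)u_k(S^*\setminus H_k).$$
The last inequality uses $d_k\in S^*\setminus H_k$. If $\rho_k=0$, all terms in this line vanish.

These are conditions (1) and (4), so Claim 2 yields $\mathcal R_k(T)\ge(1-\epsilon)\mathcal R_k(S^*)$. Multiplying by $p_k$ and summing over $k$ completes the proof. $\square$

### 4.4. Extensions and further comments

**A cardinality or budget constraint.** Suppose that products have nonnegative costs whose total may not exceed a budget. In step 3, keep the cheapest set of each signature, and at the end discard the infeasible candidates. By the same induction, the candidate $T$ above costs no more than $S^*$. Hence Theorem 2 also holds under this constraint.

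**A single segment.** Optimal assortments need not be nested by price (Désir et al. 2021, Appendix H). For $K=1$, however, some near-optimal assortment is nested by price after its head, so step 3 can be replaced by sorting.

To see this, suppose that $|S^*|>m$, and let $H$ be the head of $S^*$. Let $N$ list the alternatives that follow $H$, other than $o$, by decreasing price. Let $Q$ be the shortest prefix of $N$ with $w(Q)\ge w(S^*\cap N)$. Then $w(Q)\le w(S^*\cap N)+\mu$. Choose $\tau\ge0$ such that prices are at least $\tau$ on $Q$ and at most $\tau$ on $N\setminus Q$. We get
$$u(Q)-u(S^*\cap N)\ge\tau\,\big(w(Q)-w(S^*\cap N)\big)\ge0 .$$
By Claim 2, the assortment $H\cup Q\cup\{o\}$ is $(1-\epsilon)$-approximate.

## 5. Conclusions

Once the first few offered products are fixed, a Mallows segment treats the remaining ones almost as a multinomial logit model would, through their total weight and total value. The integral formula reduces this statement to one substitution and one integration by parts. The general approximation theorem of Désir et al. (2021) then follows from standard knapsack techniques, in polynomial time for every fixed $K$ and $\epsilon$. We do not settle whether the dependence on $1/\epsilon$ can be made polynomial, or whether the single-segment problem can be solved exactly in polynomial time.
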